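# The Midpoint Estimate of a Binomial Parameter: Does It Stay Bayes as n Grows?

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of priors for a Binomial parameter gives an interval of posterior means, and the midpoint of this interval minimizes the maximum posterior regret. Zen and DasGupta showed that the midpoint rule is Bayes and admissible for $n\le4$ under symmetric unimodal contamination and under a triangular family of Beta priors. Their computations suggested that it is admissible for every $n$. Is this so?

We show that it is not, for either family. For every contamination fraction in $(0,1)$ there is a sample size beyond which the rule is neither Bayes nor admissible, whatever the symmetric unimodal base prior. For the triangular family the rule fails for all large $n$, and it can fail already at $n=5$. In the positive direction, the rule is Bayes for every $n$, with respect to a member of the family, whenever the Beta parameters fill an ellipse. We characterize the compact convex parameter sets with this property, and settle the question for all convex polygons.

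## 1. Introduction

**1.1. The Basic Problem.** A robust Bayesian analysis ends with a set of actions for each observation. Choosing one action from each set defines a decision rule. Each chosen action may be Bayes for some prior, and yet no single prior need account for all of them. Zen and DasGupta (1993), henceforth ZD, asked when such a prior exists and when the rule is admissible. We take up the two cases they left open. Theorem and figure numbers quoted from ZD refer to their technical report.

**1.2. The Selection Criterion.** The loss is squared error throughout. Given a family $\Gamma$, let $\delta^-(x)$ and $\delta^+(x)$ be the infimum and supremum of the posterior mean over $\Gamma$. The maximum posterior regret is minimized by $\delta_M=(\delta^-+\delta^+)/2$.

**1.3. The Specific Problem.** Let $X\sim\mathrm{Bin}(n,\theta)$, $0\le\theta\le1$. As in ZD, $\Gamma_2$ denotes the priors symmetric and unimodal about $\frac12$, including the point mass. We study

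$$\begin{aligned}
\Gamma_3&=\{(1-\varepsilon)\pi_0+\varepsilon q:\ q\in\Gamma_2\},&&\pi_0\in\Gamma_2,\ 0<\varepsilon<1;\\
\Gamma_K&=\{Be(\alpha,\beta):\ (\alpha,\beta)\in K\},&&K\subset(0,\infty)^2\text{ compact and convex}.
\end{aligned}$$

The family $\Gamma_5$ of ZD is $\Gamma_K$ for the triangle with vertices $(1,1)$ and
$$\big(\tfrac\gamma2\pm b(\gamma-2),\ \tfrac\gamma2\mp b(\gamma-2)\big),\qquad 0<b<\tfrac12,\ \gamma>2.$$
It expresses that the prior mode lies within $b$ of $\frac12$ and that $\alpha+\beta\le\gamma$. For all these families $0<\delta_M<1$.

**1.4. Discussion of Earlier Work.** ZD showed that $\delta_M$ is Bayes for all $n$ under $\Gamma_2$, and under $\Gamma_K$ when $K$ is a segment of the line $\alpha=\beta$. For $\Gamma_3$ and $\Gamma_5$ they obtained this for $n\le4$ (their Theorems 2.3.1–2.3.3 and 2.5.3), and reported numerical evidence of admissibility for all $n$. We know of no later work deciding either case.

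Ríos Insua, Ruggeri and Vidakovic (1995) and Jafari Jozani and Jafari Tabrizi (2013) show that, for convex or connected families, the posterior regret action is Bayes for a member of the family. That member may depend on $x$, so there is no conflict with our results. The latter paper also gives a sufficient condition for the member to be free of $x$. Gómez-Déniz (2009) obtains linear posterior regret rules for some simple families.

The link between Binomial admissibility and moments is due to Johnson (1971); see also Kozek (1982) and Skibinsky and Rukhin (1989). The reduction to uniform contaminations is that of Sivaganesan and Berger (1989). Proving inadmissibility from a lack of smoothness is classical in the normal problem; see Sacks (1963) and Brown (1971).

**1.5. Description of Results.** The main result is Theorem 2.2.1: under $\Gamma_3$, $\delta_M$ is inadmissible for all $n\ge N(\varepsilon)$, simultaneously for all $\pi_0$. The proof also shows that the corresponding estimate of a normal mean is always inadmissible.

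Theorem 2.3.1 determines the sets $K$ for which $\delta_M$ is always the Bayes rule of a Beta prior. They include all ellipses, which extends the result of ZD for segments. Theorem 2.3.2 shows that for a polygon, $\delta_M$ is either Bayes for every $n$ or inadmissible for all large $n$, and tells which. The family $\Gamma_5$ is of the second kind, and the bound $n\le4$ of ZD cannot be raised for it (Theorem 2.4.1). Section 3 constructs dominating rules.

## 2. Main Results

**2.1. Bayes Rules and Moments.** For a rule $\delta$ with values in $(0,1)$, put $\lambda(x)=\log\frac{\delta(x)}{1-\delta(x)}$. Write $\Delta_Hf(y)=f(y+H)-f(y)$ and $\Delta=\Delta_1$.

Every admissible rule here is Bayes for some prior on $[0,1]$ (Wald (1950), Johnson (1971)). A prior concentrated on $\{0,1\}$ forces $\delta(0)=0$ or $\delta(n)=1$. Any other prior $\pi$ has a unique, hence admissible, Bayes rule, given by
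$$e^{\lambda(x)}=\frac{m_{x+1}}{m_x},\qquad m_x=\int\theta^x(1-\theta)^{n+1-x}\,d\pi(\theta).\tag{2.1}$$
So a rule with values in $(0,1)$ is Bayes if and only if it is admissible.

**Lemma 2.1.1.** *Let $\delta$ be Bayes with values in $(0,1)$. For $0\le x\le n-3$, put $a_i=\Delta\lambda(x+i-1)$, $i=1,2,3$. Then*
$$(e^{a_1}-1)(e^{a_3}-1)\ge(1-e^{-a_2})^2,\tag{2.2}$$
$$\Delta^3\lambda(x)\ge-2\,(\Delta\lambda(x+1))^2.\tag{2.3}$$
*Also, for every $\rho>0$ and $0\le x\le n-5$,*
$$\Delta^6(\rho^{-x}m_x)\ge0.\tag{2.4}$$

**Proof:** The matrix $(m_{x+i+j})_{0\le i,j\le2}$ is a Gram matrix. Hence each $a_i\ge0$, and its determinant is nonnegative. Divided by $m_xm_{x+2}m_{x+4}$, the determinant equals
$$(1-e^{-a_1})(1-e^{-a_3})-e^{-a_1-a_3}(1-e^{-a_2})^2.$$
This gives (2.2).

The left side of (2.2) is at most $(e^{(a_1+a_3)/2}-1)^2$. Therefore
$$\tfrac12(a_1+a_3)\ge\log(2-e^{-a_2})\ge a_2-a_2^2,$$
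because $\log(2-e^{-a})$ has second derivative at least $-2$ for $a\ge0$. This is (2.3).

The left side of (2.4) is $\rho^{-x}\int\theta^x(1-\theta)^{n-5-x}(1-\theta-\theta/\rho)^6\,d\pi$. ∎

**2.2. The Family $\Gamma_3$.**

**Theorem 2.2.1.** *For each $0<\varepsilon<1$ there is $N(\varepsilon)$ such that, for every $n\ge N(\varepsilon)$ and every $\pi_0\in\Gamma_2$, the rule $\delta_M$ for $\Gamma_3$ is inadmissible and is not Bayes with respect to any prior.*

The proof passes through a normal problem. There the second derivative of the lower posterior mean jumps downward at one point, while the upper posterior mean stays smooth. This contradicts (2.3). A separate argument is needed when $\pi_0$ is nearly degenerate.

Let $u_z$ be uniform on $[-z,z]$, with $u_0$ the point mass at $0$. Let $\mathcal S$ be the set of mixtures of the $u_z$, that is, the symmetric unimodal laws on the line. Let $\phi,\Phi$ be the standard normal density and distribution function. For $G\in\mathcal S$, put
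$$W_G(y)=\int e^{yt-t^2/2}\,dG(t),\qquad M_G=W_G'/W_G.$$
Then $M_G(y)$ is the posterior mean of $t\sim G$ given an observation $y\sim N(t,1)$.

Fix $\nu\in\mathcal S$. Let $L(y)$ and $U(y)$ be the infimum and supremum of $M_G(y)$ over $G=(1-\varepsilon)\nu+\varepsilon q$, $q\in\mathcal S$. Put $D=(L+U)/2$, an odd function. Write $W(y,c)$ and $M(y,c)$ for the case $q=u_{\sqrt c}$. Since $M_G$ is a ratio of affine functions of $q$,
$$L(y)=\inf_{c\ge0}M(y,c),\qquad U(y)=\sup_{c\ge0}M(y,c).$$
Below, $C$ denotes absolute constants unless otherwise stated.

**Lemma 2.2.2.** *Let $G\in\mathcal S$ and $y>0$.*

*(a) $0\le M_G(y)<y$, and $M_G(y)>0$ unless $G=u_0$.*

*(b) $|W_G^{(j)}(y)|\le C(1+y)^jW_G(y)$ for $j\le4$. In particular, $0\le M_G'(y)\le C(1+y)^2$.*

*(c) If $y_0\ge\sqrt3$ and $|y-y_0|\le1/(2y_0)$, then $(y-U(y))^2\le Cy_0\,(y_0-U(y_0))$.*

**Proof:** Write $G=\int u_z\,d\mu(z)$. Direct integration gives
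$$\frac{(y-M_G(y))W_G(y)}{y}=\int e^{-z^2/2}\,\frac{\sinh yz}{yz}\,d\mu(z).\tag{2.5}$$
Also $M_G(0)=0$, and $M_G'$ is the posterior variance. This proves (a).

Under $u_z$ with $z>0$, the posterior is $N(y,1)$ conditioned on $[-z,z]$. Either $z\le y+1$, or the conditioning event has probability at least $\frac23$. In both cases the $j$th absolute posterior moment is at most $C(1+y)^j$. The posterior under $G$ is a mixture of these posteriors, so (b) follows.

For (c), put $y_1=2y-y_0\in[\frac23y_0,\frac43y_0]$. The right side of (2.5) is log-convex in $y$, being a mixture of moment generating functions. Since $y_1-M_G(y_1)\le y_1$, we get
$$(y-M_G(y))^2\le\frac{y^2}{y_0}\,(y_0-M_G(y_0))\,\frac{W_G(y_0)W_G(y_1)}{W_G(y)^2}.$$
By (a), the last ratio is at most $e^{4/3}$. Take the infimum over the family. ∎

To locate the extreme contaminations, define
$$g(s)=e^{-s/2}\big(\sqrt s\,\sinh y\sqrt s-d\cosh y\sqrt s\big),$$
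$$F(c)=F(c;y,d)=\int(t-d)e^{yt-t^2/2}\,du_{\sqrt c}(t)=\int_0^1g(cv^2)\,dv.$$
Both functions are entire. For every $d$,
$$(M(y,c)-d)\,W(y,c)=\varepsilon F(c;y,d)+\text{a term free of }c.\tag{2.6}$$
Take $d=M(y,c_0)$ in (2.6). Then $c_0$ minimizes (maximizes) $M(y,\cdot)$ if and only if it minimizes (maximizes) $F$. Moreover $M_c=\varepsilon F'/W$ at $c_0$, and if this vanishes then $M_{cc}=\varepsilon F''/W$ there.

**Lemma 2.2.3.** *Let $0<d<y$, and consider $F$ on $[0,\infty)$.*

*(a) $F'(0)=\frac16[2y-d(y^2-1)]$. If $F'(0)\ge0$, then $F$ is minimized at $0$. If $F'(0)=0$, then $F''(0)=y(y^2-3+dy)/30$.*

*(b) A point $c>0$ with $F'(c)=0$ is a global minimizer if $F''(c)>0$, and a global maximizer if $F''(c)<0$.*

*(c) $F$ has a maximizer $c_+>d^2$, with $F(c_+)>0$ and $F''(c_+)\le-d\,F(c_+)/(2c_+^{5/2})$.*

**Proof:** Expanding in powers of $s$,
$$g'(s)=e^{-s/2}\sum_{j\ge0}\frac{y^{2j-1}Q(2j)}{2\,(2j+1)!}\,s^j,\qquad Q(u)=2y^2+(u-dy)(y^2-1-u).$$
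The two formulas in (a) follow from $F'(0)=g'(0)/3$ and $F''(0)=g''(0)/5$.

Since $Q$ is concave, the coefficients change sign at most twice, and at most once if $Q(0)\ge0$. By Descartes' rule of signs for power series (Pólya and Szegő (1976), Part V, Chapter 1), the number of positive zeros of $g'$ obeys the same bounds.

Put $T(c)=c^{3/2}F'(c)$. From $F+2cF'=g$ we get $T'(c)=\frac12\sqrt c\,g'(c)$. As $T(0)=0$, Rolle's theorem gives the same bounds for the positive zeros of $T$.

As $c\to\infty$, $\sqrt c\,F(c)\to(y-d)/(2\phi(y))>0$. Hence $T=\frac12\sqrt c\,(g-F)$ is eventually negative. But $F(0)=-d<0$ and $F$ is eventually positive, so $T$ takes positive values too.

Thus $F'$ has sign pattern $(+,-)$ if $Q(0)\ge0$, and $(-,+,-)$ if $Q(0)<0$, with no other positive zeros. On the last interval $F$ decreases to $0$. This proves (a), (b), and the existence of $c_+$ with $F(c_+)>0$.

At $c_+$ we have $g=F$ and $g'=2c_+F''$. Since $g\le0$ on $[0,d^2]$, it follows that $c_+>d^2$. If $s_0$ maximizes $g$ on $[0,c_+]$, it also follows that
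$$g(c_+)=F(c_+)\le(1-d/\sqrt{c_+})\,g(s_0).$$
With $s_k=((k-\frac12)\pi/y)^2$, the standard expansions
$$\cosh y\sqrt s=\prod_{k\ge1}\Big(1+\frac s{s_k}\Big),\qquad\sqrt s\,\tanh y\sqrt s=\frac2y\sum_{k\ge1}\frac s{s+s_k}$$
show that $\{s\ge0:g(s)>0\}$ is an interval on which $\log g$ is concave. Therefore
$$\frac{g'(c_+)}{g(c_+)}\le\frac{\log(1-d/\sqrt{c_+})}{c_+-s_0}\le-\frac d{c_+^{3/2}},$$
which completes (c). ∎

**Lemma 2.2.4.** *Let $B\ge2$. Suppose that on the square $|y-y_0|,|c-c_0|\le1/B$ a smooth function $M$ has all partial derivatives of orders $1$ to $3$ bounded by $B$. Suppose also that $M_c=0$ and $|M_{cc}|\ge1/B$ at $(y_0,c_0)$.*

*Then $M_{cc}$ keeps its sign on the square of half-side $1/(4B^2)$. For $|y-y_0|<1/(8B^4)$, the equation $M_c=0$ has a unique solution $c(y)$ in that square. The function $V(y)=M(y,c(y))$ satisfies*
$$V'=M_y,\qquad V''=M_{yy}-M_{yc}^2/M_{cc},\qquad|V'''|\le27B^7.$$

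**Proof:** On the smaller square $|M_{cc}|\ge1/(2B)$, and for the stated $y$ we have $|M_c(y,c_0)|<1/(8B^3)$. This gives $c(y)$, with $|c'|=|M_{yc}/M_{cc}|\le2B^2$. Differentiation gives $V'$, $V''$ and
$$V'''=M_{yyy}+3M_{yyc}c'+3M_{ycc}c'^2+M_{ccc}c'^3.\qquad∎$$

Now suppose $\nu\ne u_0$. For $y>1$, $M(y,0)$ is positive and nondecreasing, while $2y/(y^2-1)$ decreases from $\infty$ to $0$. So there is a unique $y_0>1$ with
$$M(y_0,0)=\frac{2y_0}{y_0^2-1}.$$
Lemma 2.2.2(a) gives $y_0>\sqrt3$, so $r=y_0M(y_0,0)$ lies in $(2,3)$. Integrating $(\log W)_y=M$ from $0$ to $y_0$ gives
$$\varepsilon\le W(y_0,0)\le e^r\le e^3.\tag{2.7}$$

**Proposition 2.2.5.** *There are absolute constants $A$ and $\Lambda_0$ with the following property. If $\nu\neq u_0$ and $\Lambda\ge\max(\Lambda_0,y_0,1/\varepsilon)$, then for some $H_0\in[\Lambda^{-A},\Lambda^{-10}]$,*
$$\Delta_H^3D(y)\le-\Lambda^{-5}H^2\quad\text{whenever }\tfrac12H_0\le H\le H_0\text{ and }y+H\le y_0\le y+2H.$$

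**Proof:** Take $\Lambda_0\ge2$. A "power of $\Lambda$" will always have an absolute exponent, so it absorbs absolute constants.

*Step 1: the lower bound $L$.* We have $W(y,c)=(1-\varepsilon)W_\nu(y)+\varepsilon w(y,c)$, where
$$w(y,c)=\int_0^1e^{-cv^2/2}\cosh(yv\sqrt c)\,dv$$
is defined for negative $c$ as well. Consider the rectangle $|y-y_0|\le1/(2y_0)$, $|c|\le1/(4y_0^2)$. On it $w\ge\frac12$, and the derivatives of $w$ up to order four are bounded by a power of $\Lambda$. By (2.7) and Lemma 2.2.2(a),(b), the same bound holds for the derivatives of $(1-\varepsilon)W_\nu$. Hence the derivatives of $M=W_y/W$ up to order three are bounded there by a power of $\Lambda$.

By (2.6) and Lemma 2.2.3(a),
$$M_c(y,0)=\frac{\varepsilon\,[2y-(y^2-1)M(y,0)]}{6W(y,0)}.\tag{2.8}$$
The bracket is positive on $(1,y_0)$ and negative beyond $y_0$. Its derivative at $y_0$ is at most $2-2r<-2$. So at $(y_0,0)$,
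$$M_c=0,\qquad M_{yc}\le-\frac\varepsilon{3W},\qquad M_{cc}=\frac{\varepsilon y_0(y_0^2-3+r)}{30W}\in\Big[\frac\varepsilon{10W},\frac{\varepsilon y_0^3}{30W}\Big].$$
With (2.7), this gives
$$J:=\frac{M_{yc}^2}{M_{cc}}(y_0,0)\ge\frac{10\varepsilon}{3e^3y_0^3}\ge\frac1{7\Lambda^4}.$$

Thus Lemma 2.2.4 applies at $(y_0,0)$, with $B$ a power of $\Lambda$. For $1<y\le y_0$, Lemma 2.2.3(a) gives $L(y)=M(y,0)$. For $y>y_0$ in the range of Lemma 2.2.4, (2.8) is negative and $M_{cc}>0$, so $c(y)>0$. Lemma 2.2.3(b) then gives $L(y)=V(y)$.

The two branches have the same value and slope at $y_0$, and their second derivatives differ by $J$. Hence there are an absolute $a\ge1$ and a quadratic polynomial $P_1$ with
$$\big|L(y)-P_1(y)+\tfrac J2(y-y_0)_+^2\big|\le\Lambda^a|y-y_0|^3\quad\text{for }|y-y_0|\le\Lambda^{-a}.\tag{2.9}$$

*Step 2: the upper bound $U$.* Put $d=U(y_0)$ and $\eta=y_0-d\ge0$. Note that $d\ge M(y_0,0)>2/y_0$. Suppose $\eta>0$, and let $\Lambda_1\ge\max(\Lambda,1/\eta)$.

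At $y=y_0$ the left side of (2.6) has supremum $0$ over $c$, because $W(y_0,\cdot)$ is bounded. It therefore vanishes at the maximizer $c_+$ of $F$. So $M(y_0,c_+)=d$ and $M_c(y_0,c_+)=0$. Now
$$\phi(y_0)F(z^2)=\frac1{2z}\int_{-z}^z(t-d)\,\phi(t-y_0)\,dt.$$
The integral over the whole line is $\eta$, and the part over $|t|>z$ is at most $Cy_0^2/z$ in absolute value. Choosing $z=2Cy_0^2/\eta$ gives
$$\phi(y_0)F(c_+)\ge\frac{\eta^2}{8Cy_0^2}.$$
Also $\phi(y_0)F(z^2)\le Cy_0/z$ for all $z$, and $c_+>d^2$. Hence $c_+$, $1/c_+$ and $1/(\phi(y_0)F(c_+))$ are bounded by a power of $\Lambda_1$.

Put
$$\widetilde W=\phi(y)W(y,c)=(1-\varepsilon)\int\phi(t-y)\,d\nu(t)+\varepsilon\,\frac{\Phi(\sqrt c-y)-\Phi(-\sqrt c-y)}{2\sqrt c}.$$
We have $\widetilde W\le1$. So Lemma 2.2.3(c) shows that $M_{cc}(y_0,c_+)$ is negative, with reciprocal bounded in absolute value by a power of $\Lambda_1$.

For $c\ge c_+/2$, the derivatives of $\widetilde W$ up to order four are bounded by a power of $\Lambda_1$. Since $t-d\le\sqrt{c_+}$ on the support of $u_{\sqrt{c_+}}$, we also have $\widetilde W(y_0,c_+)\ge\varepsilon\phi(y_0)F(c_+)/\sqrt{c_+}$. Thus $1/\widetilde W$ is bounded by a power of $\Lambda_1$ on a square about $(y_0,c_+)$ whose side is a negative power of $\Lambda_1$.

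As $M=y+\widetilde W_y/\widetilde W$, Lemma 2.2.4 applies at $(y_0,c_+)$ with $B$ a power of $\Lambda_1$. By Lemma 2.2.3(b), $U=V$ on the resulting interval. Enlarging $a$, we obtain a quadratic $P_2$ with
$$|U(y)-P_2(y)|\le\Lambda_1^a|y-y_0|^3\quad\text{for }|y-y_0|\le\Lambda_1^{-a}.\tag{2.10}$$

*Step 3: the choice of $H_0$.* Let $H_1=\Lambda^{-a-10}$.

If $\eta\le H_1^6$, take $H_0=H_1$. Lemma 2.2.2(c) then gives $|U(y)-y|\le C\Lambda^{1/2}H_0^3$ for $|y-y_0|\le2H_0$.

If $\eta>H_1^6$, take $\Lambda_1=H_1^{-6}$ and $H_0=H_1\Lambda_1^{-a}$, and use (2.10).

In both cases, combining with (2.9) gives a quadratic $P$ with
$$\big|D(y)-P(y)+\tfrac J4(y-y_0)_+^2\big|\le C\Lambda^{-10}H_0^2\quad\text{for }|y-y_0|\le2H_0.$$
If $y+2H-y_0=\sigma H$ with $0\le\sigma\le1$, then
$$\Delta_H^3(y-y_0)_+^2=(1+2\sigma-2\sigma^2)H^2\ge H^2.$$
Hence $\Delta_H^3D(y)\le(-\frac1{28}\Lambda^{-4}+C\Lambda^{-10})H^2$, which suffices if $\Lambda_0$ is large. ∎

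**Proposition 2.2.6.** *Let $D_*$ be the function $D$ for $\nu=u_0$. Then $Z(y)=\exp\int_0^yD_*$ is not a moment generating function.*

**Proof:** Constants here may depend on $\varepsilon$. For $y>0$ we have $L(y)=0$, so $D_*(y)=(y-\eta(y))/2$ with $\eta(y)=y-U(y)$. By (2.5),
$$y-M(y,c)=\frac{(1-\varepsilon)y+\varepsilon e^{-c/2}\sinh(y\sqrt c)/\sqrt c}{W(y,c)}.$$
Since $W\le e^{y^2/2}$, we get $\eta(y)>0$. For $y\ge1$ take $c=4y^2$. Then $W\ge\varepsilon/(6y\phi(y))$, and so $\eta(y)\le Cy^2\phi(y)$.

Put $\kappa=\exp(-\frac12\int_0^\infty\eta)\in(0,1)$. We have $Z(y)=e^{y^2/4}\exp(-\frac12\int_0^{|y|}\eta)$, and therefore
$$f(y):=\phi(y)\big(Z(y)-\kappa e^{y^2/4}\big)=O(e^{-7y^2/12}).$$

Suppose $Z(y)=\int e^{yv}\,d\mu(v)$. Then $\phi Z$ is the convolution of $\phi$ with the measure $e^{v^2/2}d\mu(v)$. This measure is finite, because $\phi Z$ is integrable. Hence $\hat f(\xi)=\int e^{-i\xi y}f(y)\,dy=O(e^{-\xi^2/2})$.

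Hardy's (1933) theorem states that if $f(y)=O(e^{-ay^2})$ and $\hat f(\xi)=O(e^{-b\xi^2})$ with $a,b>0$ and $ab>\frac14$, then $f=0$. Here $ab=\frac7{24}$, but $f(0)=\phi(0)(1-\kappa)>0$. This is a contradiction. ∎

We return to the Binomial problem. Put $h=2/\sqrt n$ and $y_x=(2x-n)/\sqrt n$. Let $\nu$ be the law of $t=\sqrt n(2\theta-1)$ under $\pi_0$, and let $\lambda$ be the log odds of $\delta_M$.

**Lemma 2.2.7.** *For fixed $\varepsilon$, uniformly in $\pi_0\in\Gamma_2$ and $|y_x|\le2\log^2n$,*
$$\lambda(x)=h\,[D(y_x)+O(h)].$$

**Proof:** By symmetry, take $y=y_x\ge0$. The likelihood is proportional to
$$\ell(t)=(1+t/\sqrt n)^x(1-t/\sqrt n)^{n-x}.$$
For $|t|\le R=n^{1/16}$, Taylor's formula gives $\log\ell(t)=yt-t^2/2+O(n^{-3/4})$. Both $\log\ell(t)$ and $yt-t^2/2$ are concave with maximum at $y$. So for large $n$ both are at most $-R^2/4$ when $|t|\ge R$.

Every $G\in\mathcal S$ supported on $I=[-\sqrt n,\sqrt n]$ has $G[0,1]\ge1/(2\sqrt n)$. For such $G$, the Binomial posterior mean of $t$ therefore differs from $M_G(y)$ by
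$$O\big(Rn^{-3/4}+ne^{-R^2/4}\big)=O(h).$$

The definition of $D$ also allows $q=u_z$ with $z>\sqrt n$. Conditioning $(1-\varepsilon)\nu+\varepsilon u_z$ on $I$ gives $(1-\varepsilon')\nu+\varepsilon'u_{\sqrt n}$ with $\varepsilon'\le\varepsilon$, which corresponds to a member of $\Gamma_3$. By the same tail and mass bounds, this conditioning changes $M_G(y)$ by $O(h)$.

Thus $\sqrt n(2\delta_M(x)-1)=D(y_x)+O(h)$. Finally, $\lambda=2\tanh^{-1}(2\delta_M-1)$ and $|D(y)|\le|y|$. ∎

**Proof of Theorem 2.2.1:** Suppose the theorem fails for some $\varepsilon$. Then along a sequence $n\to\infty$ there are base priors for which $\delta_M$ is Bayes. Let $\nu_n$ be their rescaled versions, and put $\Lambda=\log^2n$. Constants may depend on $\varepsilon$. After passing to a subsequence, one of the following two cases holds for all $n$.

*Case 1: $\nu_n\ne u_0$ and $y_0\le\Lambda$.* Take $H_0$ from Proposition 2.2.5. Since $h/H_0\to0$, we can choose integers $k$ and $x$ with
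$$H=kh\in[\tfrac12H_0,H_0],\qquad y_x+H\le y_0\le y_x+2H.$$
By Lemma 2.2.2(b), $D$ is Lipschitz on $[0,2\Lambda]$ with constant $C\Lambda^2$. Lemma 2.2.7 then gives $\Delta\lambda=O(\Lambda^2h^2)$ between $x$ and $x+3k$. By (2.3), $\Delta^3\lambda\ge-C\Lambda^4h^4$ there.

Now $\Delta_k^3\lambda(x)$ is a sum of $k^3$ such third differences, so $\Delta_k^3\lambda(x)\ge-Ch\Lambda^4H^3$. Applying Lemma 2.2.7 again, and then Proposition 2.2.5,
$$-C\Lambda^4H^3-Ch\le\Delta_H^3D(y_x)\le-\Lambda^{-5}H^2.$$
Thus $1\le C\Lambda^9H+C\Lambda^5h/H^2$. Since $\frac12\Lambda^{-A}\le H\le\Lambda^{-10}$, the right side tends to zero. This is a contradiction.

*Case 2: $\nu_n=u_0$ or $y_0>\Lambda$.* Fix $s>0$. If $\nu_n\ne u_0$, then (2.7) gives
$$(1-\varepsilon)\,\nu_n[s,2s]\le e^{3+2s^2-s\Lambda}.$$
By unimodality, $\nu_n(s,\infty)\le(\sqrt n/s)\,\nu_n[s,2s]\to0$. So $\nu_n\to u_0$ weakly.

Hence $W_{\nu_n}\to1$ and $W_{\nu_n}'\to0$ locally uniformly. Since $W_q$ and $W_q'$ are locally bounded uniformly in $q$, it follows that $D\to D_*$ locally uniformly. By Lemma 2.2.7, $\lambda(x)/h=D_*(y_x)+o(1)$ uniformly for bounded $y_x$.

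Let $\pi$ be the prior for which $\delta_M$ is Bayes. Let $Z_n$ be the moment generating function of $\frac{\sqrt n}2\log\frac\theta{1-\theta}$ under the probability measure on $(0,1)$ proportional to $\theta^{n/2}(1-\theta)^{n/2+1}d\pi$. For $1\le x\le n$, $m_x$ is a constant multiple of $Z_n(y_x)$.

By (2.1), the convex function $\log Z_n$ has difference quotient $\lambda(x)/h$ over $[y_x,y_{x+1}]$. Its derivative lies between neighboring difference quotients, and so converges locally uniformly to the continuous function $D_*$. Therefore $Z_n\to Z$ on the whole line.

An everywhere finite pointwise limit of moment generating functions is itself one (Curtiss (1942)). This contradicts Proposition 2.2.6. ∎

**Corollary 2.2.8.** *For every $\nu\in\mathcal S$ and $0<\varepsilon<1$, the midpoint $D$ is an inadmissible estimate of a normal mean with unit variance.*

**Proof:** An admissible estimate equals $(\log Z)'$ almost everywhere, for some everywhere finite moment generating function $Z$ (Sacks (1963); Brown (1971), Theorem 3.1.1). Since $D$ is continuous, it would equal $(\log Z)'$ everywhere and be smooth. For $\nu=u_0$ this contradicts Proposition 2.2.6. Otherwise, letting $\Lambda\to\infty$ in Proposition 2.2.5 shows that $D$ is not $C^3$ near $y_0$. ∎

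**Remark:** The threshold must depend on $\varepsilon$. Fix $n$ and a base prior with a density. As $\varepsilon\to0$, $\delta_M$ tends to the Bayes rule of $\pi_0$. As $\varepsilon\to1$, it tends to the midpoint for $\Gamma_2$, which is Bayes for $Be(\frac n2+2,\frac n2+2)$ by Theorem 2.2.1 of ZD.

Every rule close enough to the Bayes rule of a density is itself Bayes. Indeed, multiplying the density by $1+P$, with $P$ a small polynomial of degree at most $n+1$, moves $(m_0,\dots,m_{n+1})$ over a full neighborhood. Hence $N(\varepsilon)\to\infty$ at both ends of $(0,1)$.

**2.3. The Families $\Gamma_K$.** For $0\le p\le1$, let $k_+(p)$ and $k_-(p)$ be the maximum and minimum of $(1-p)\alpha-p\beta$ over $K$. Both functions are Lipschitz; $k_+$ is convex and $k_-$ is concave.

The Bayes rule of $Be(\alpha,\beta)$ is $(x+\alpha)/(n+\alpha+\beta)$. We use this formula to define $\delta^\pm(x)$ for all real $x\in[0,n]$. Clearing denominators gives
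$$n\delta^\pm(x)-x=k_\pm(\delta^\pm(x)).\tag{2.11}$$

**Theorem 2.3.1.** *The following are equivalent.*

*(a) For infinitely many $n$, $\delta_M$ is Bayes with respect to some Beta prior.*

*(b) On $[0,1]$, $k_++k_-$ is affine and $(k_+-k_-)^2$ is a polynomial of degree at most two.*

*(c) For every $n$, $\delta_M$ is Bayes with respect to a prior in $\Gamma_K$.*

*These statements hold for every filled ellipse and every segment in $(0,\infty)^2$.*

**Proof:** Write $k_\pm=a\pm w$. If $K=\{z_0+Sv:|v|\le1\}$ for a possibly singular matrix $S$, then $a$ is affine and $w(p)=|S^T(1-p,-p)^T|$. So (b) holds for ellipses and segments. Clearly (c) implies (a). We may assume that $K$ is not a point.

Assume (b). Write $a(p)=a_0-s_0p$ and $w(p)^2=q_2p^2+q_1p+q_0$, and put $N=n+s_0$. By (2.11), both $\delta^+(x)$ and $\delta^-(x)$ solve
$$(Np-x-a_0)^2=q_2p^2+q_1p+q_0.$$
They differ for all but at most one $x$, because distinct Beta priors have distinct affine Bayes rules. If $N^2=q_2$, this equation would be linear in $p$ with two distinct roots, forcing $(x+a_0)^2=q_0$ for infinitely many $x$. So $N^2\ne q_2$. The formula for the sum of the roots, together with continuity, gives
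$$\delta_M(x)=\frac{N(x+a_0)+q_1/2}{N^2-q_2},\qquad0\le x\le n.$$

Choose $x_0\in(0,n)$ at which the convex function $\delta^+$ and the concave function $\delta^-$ are both differentiable. Let $(\alpha_\pm,\beta_\pm)\in K$ attain $\delta^\pm(x_0)$. The average of their Bayes rules has the same value and slope at $x_0$ as the affine function $\delta_M$, so it equals $\delta_M$.

As in Theorem 2.1.4 of ZD, this average is again a Beta rule. Its parameter is the convex combination of the points $(\alpha_\pm,\beta_\pm)$ with weights proportional to $1/(n+\alpha_\pm+\beta_\pm)$, and this lies in $K$. So (c) holds.

Now assume (a), and let $n\to\infty$ through the given values. By (2.11), $\delta^\pm(x)=x/n+O(1/n)$ and
$$n\delta_M(x)-x=a(x/n)+O(1/n),$$
uniformly in $x$. The left side is affine on $\{0,\dots,n\}$, so $a$ is affine. With $a_0$ and $N$ as above, (2.11) reads $N\delta^\pm-x-a_0=\pm w(\delta^\pm)$. Adding and subtracting these two equations gives
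$$N(N\delta_M(x)-x-a_0)=\frac{w(\delta^+)+w(\delta^-)}2\cdot\frac{w(\delta^+)-w(\delta^-)}{\delta^+-\delta^-}.$$
If $\delta^+=\delta^-$, then $w(\delta^\pm)=0$ and the right side is read as zero.

The left side is affine in $x/n$, and the right side is uniformly bounded. Let $x/n\to p$, where $p$ is a point of differentiability of the convex function $w$. Then the right side tends to $w(p)w'(p)$. Hence $ww'$ agrees almost everywhere with an affine function. Since $w^2$ is Lipschitz, (b) follows. ∎

**Theorem 2.3.2.** *Let $K$ be a convex polygon with nonempty interior. If no edge of $K$ has positive finite slope, then $\delta_M$ is Bayes with respect to a prior in $\Gamma_K$ for every $n$. Otherwise $\delta_M$ is inadmissible, and not Bayes, for all sufficiently large $n$.*

**Proof:** For $0<p<1$, the level lines of $(1-p)\alpha-p\beta$ have slope $(1-p)/p$. In the first case, therefore, $k_+$ and $k_-$ are affine on $[0,1]$, and Theorem 2.3.1 applies.

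In the second case, fix $p\in(0,1)$ such that some edge has slope $(1-p)/p$. Abbreviate $k_\pm=k_\pm(p)$, so that $k_+>k_-$. Let $e_\pm\ge0$ be the length of the range of $\alpha+\beta$ on the face of $K$ where $k_\pm$ is attained. At least one of $e_+,e_-$ is positive.

Write $x=np+u$ with $|u|\le R$, where $R=|k_+|+|k_-|+20$. With $f=(1-p)\alpha-p\beta$,
$$\frac{x+\alpha}{n+\alpha+\beta}=p+\frac{u+f}n-\frac{(\alpha+\beta)(u+f)}{n^2}+O(n^{-3}).$$
The extreme values are attained at vertices. For large $n$, these must be vertices with $f=k_\pm$. Consequently
$$\delta_M(x)=p+\frac{A_n(u)}n+\frac{\psi(u)}{2n^2}+O(n^{-3}),$$
where $A_n$ is affine with bounded coefficients and
$$\psi(u)=e_+(u+k_+)_+-e_-(u+k_-)_+.$$

Put $\rho=p/(1-p)$ and $\kappa=1/(2p(1-p))$. Define $\tilde m_x$ on this window by $\tilde m_{x+1}/\tilde m_x=e^{\lambda(x)}/\rho$, with value $1$ at the first point. Let $\Psi$ be the partial sums of $\psi$ over the window, so that $\Delta\Psi=\psi$.

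Expanding the log odds and summing gives
$$\log\tilde m_x=n^{-1}P_2(u)+n^{-2}\big(P_3(u)+\kappa\Psi(u)\big)+O(n^{-3}),$$
where $P_j$ is a polynomial of degree at most $j$ with bounded coefficients. After exponentiation, $\tilde m_x$ is a polynomial of degree at most four plus $\kappa n^{-2}\Psi(u)+O(n^{-3})$. Thus
$$\Delta^6\tilde m_x=\kappa n^{-2}\Delta^5\psi(u)+O(n^{-3}).$$

Suppose $\delta_M$ is Bayes for infinitely many $n$. Then $\tilde m_x$ is a positive multiple of $\rho^{-x}m_x$, so the left side is nonnegative by (2.4). Pass to a subsequence along which $-np$ converges modulo $1$, say to $\xi$. Since $\psi$ is continuous and $\Delta^5\psi$ vanishes outside $[-k_+-5,-k_-]$, we obtain $\Delta^5\psi\ge0$ on all of $\xi+\mathbb Z$.

On this lattice, $\Delta^4\psi$ is therefore nondecreasing. It vanishes far out in both directions, so it vanishes identically. Hence $\psi$ agrees on the lattice with a polynomial. Since $\psi(u)=0$ for $u\le-k_+$, that polynomial is zero.

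But for large $u$, $\psi(u)=(e_+-e_-)u+e_+k_+-e_-k_-$. This forces $e_+=e_->0$ and then $k_+=k_-$, a contradiction. ∎

**2.4. The Family $\Gamma_5$.**

**Theorem 2.4.1.** *For every $0<b<\frac12$ and $\gamma>2$, the rule $\delta_M$ for $\Gamma_5$ is inadmissible for all sufficiently large $n$. Furthermore, for every $n\ge5$ it is inadmissible when $b=1/(n+2)$ and $\gamma$ is sufficiently large.*

**Proof:** The two edges through $(1,1)$ have positive finite slopes, so the first assertion follows from Theorem 2.3.2.

For the second, put $u=x-n/2$. The Bayes rules at the three vertices are
$$\frac12+\frac u{n+2}\qquad\text{and}\qquad\frac12+\frac{u\pm b(\gamma-2)}{n+\gamma}.\tag{2.12}$$
With $b=1/(n+2)$ and $\gamma\to\infty$, it follows that
$$\delta_M(x)\to\frac12+\frac{(u-1)_+}{2(n+2)}\qquad\text{for }u\ge-1.$$
Take four consecutive sample points, starting at $u=-\frac12$ for odd $n$ and at $u=0$ for even $n$. These exist because $n\ge5$. Then $a_1\to0$, while $a_2$ and $a_3$ have positive finite limits. So (2.2) fails for large $\gamma$. ∎

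**Example 1.** Take $\gamma=24$ and $b=0.1$, the family shown in Figure 1 of ZD, and let $n=5$. By (2.12),
$$\delta_M(2)=\frac{14}{29},\quad\delta_M(3)=\frac{15}{29},\quad\delta_M(4)=\frac{604}{1015},\quad\delta_M(5)=\frac{694}{1015}.$$
At $x=2$, the two sides of (2.2) satisfy
$$\frac{29}{196}\cdot\frac{91350}{193884}<0.070<0.073<\Big(\frac{2291}{8456}\Big)^2.$$
So for this family $\delta_M$ is already inadmissible with five observations.

## 3. Risk Behavior

A violated moment inequality leads directly to a better rule. Let $\delta$ take values in $(0,1)$, and write $\rho_x=e^{\lambda(x)}$. Fix $j\ge0$ and $d\ge1$ with $j+d-1\le n$. Define a linear functional on polynomials of degree at most $d$ by
$$\mathcal L(1)=1,\qquad\mathcal L(t^i)=\rho_j\cdots\rho_{j+i-1}.$$

**Proposition 3.1.** *Suppose $\mathcal L(P)<0$ for some $P$ that is nonnegative on $[0,\infty)$. Then there is a rule that differs from $\delta$ only at $j,\dots,j+d-1$ and has strictly smaller risk at every $\theta\in(0,1)$.*

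**Proof:** Add a positive multiple of $1+t^d$ to $P$, so that $\mathcal L(P)=0$. The polynomials $t^i(t-\rho_{j+i})$, $0\le i<d$, form a basis of the kernel of $\mathcal L$. So we can write $P(t)=\sum_ic_it^i(t-\rho_{j+i})$. Put
$$v(j+i)=\frac{c_i}{\binom n{j+i}(1-\delta(j+i))},$$
and $v=0$ elsewhere. With $t=\theta/(1-\theta)$, the risk of $\delta+\sigma v$ minus the risk of $\delta$ is
$$(1-\theta)^{n+1}t^j\Big[-2\sigma P(t)+\sigma^2(1+t)\sum_{i<d}\binom n{j+i}v(j+i)^2t^i\Big].$$
Here $P$ is at least a positive multiple of $1+t^d$, and the coefficient of $\sigma^2$ has degree at most $d$. For small $\sigma>0$, the bracket is therefore negative for all $t\ge0$. ∎

**Discussion:** Inequalities (2.2) and (2.3) use only that $\mathcal L$ is nonnegative on squares of quadratics. Inequality (2.4) uses only the polynomial $(1-t/\rho)^6$.

For a fixed nondegenerate $\pi_0$, the rescaled priors do not converge to $u_0$. Case 1 of the proof of Theorem 2.2.1 therefore applies for all large $n$, and shows that (2.3) fails somewhere. Thus $\delta_M$ can be improved by changing four consecutive values. For the inadmissible case of Theorem 2.3.2, six consecutive values suffice. We make no claim that the reduction in risk is large.

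## 4. Conclusion

For $\Gamma_3$ and $\Gamma_5$, the admissibility found by ZD is confined to finitely many sample sizes. Excluding implausible priors does not prevent the failure, since a small triangle of ordinary Beta priors already produces it. For Beta families, an elliptical set of parameters gives a midpoint that is the Bayes rule of one of its own members for every $n$.

Two questions remain open. Our proof gives no numerical value for $N(\varepsilon)$, and does not identify the smallest $n$ at which some family $\Gamma_3$ fails. Also, when $K$ is not a polygon and violates condition (b) of Theorem 2.3.1, we have not decided whether $\delta_M$ can be Bayes for all $n$ with respect to priors outside the Beta class.

## References

1. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.
2. Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Ann. Math. Statist.* **13**, 430–433.
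3. Gómez-Déniz, E. (2009). Some Bayesian credibility premiums obtained by using posterior regret Γ-minimax methodology. *Bayesian Analysis* **4**, 223–242.
4. Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* **8**, 227–231.
5. Jafari Jozani, M. and Jafari Tabrizi, N. (2013). Intrinsic posterior regret gamma-minimax estimation for the exponential family of distributions. arXiv:1301.4628.
6. Johnson, B. M. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* **42**, 1579–1587.
7. Kozek, A. (1982). Towards a calculus for admissibility. *Ann. Statist.* **10**, 825–837.
8. Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer, New York.
9. Ríos Insua, D., Ruggeri, F. and Vidakovic, B. (1995). Some results on posterior regret Γ-minimax estimation. *Statistics & Decisions* **13**, 315–331.
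10. Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34**, 751–768.
11. Sivaganesan, S. and Berger, J. O. (1989). Ranges of posterior measures for priors with unimodal contaminations. *Ann. Statist.* **17**, 868–889.
12. Skibinsky, M. and Rukhin, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map. *Ann. Inst. Statist. Math.* **41**, 699–716.
13. Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.
14. Zen, M.-M. and DasGupta, A. (1993). Estimating a binomial parameter: is robust Bayes real Bayes? *Statistics & Decisions* **11**, 37–60. Also Technical Report 90-63C, Department of Statistics, Purdue University, revised December 1991.
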